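# Stopped Residual Sampling: Sharp Rates for Data Selection from Sketched Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $n$ samples can be selected for finetuning in the kernel regime when the selector sees only an $m$-column Gaussian sketch of the gradients. Dong, Phan, Pan and Lei bounded the risk of subsets that match the sketched moments, assuming a low intrinsic dimension. We remove both conditions with **St**opped **R**esidual **S**ampling (StRS): (i) a small seed set fits the range of the sketch, and (ii) sampling by estimated residuals, stopped at a random time, handles the rest. Suppose the gradient spectrum has mass at most $\tau$ beyond its top $k$ eigenvalues. For every fixed $m\ge k+2$, ordinary ridge regression on the selected set learns a unit-norm target at noise level $\sigma$ with risk
$$O\Big(\sigma^2k/n+\sigma\sqrt{\tau/n}+\tau\, n^{-\frac{m-k}{m-k+2}}\Big).$$
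We prove matching lower bounds. We also show that the optimal noiseless rate $\tau/n$ is attainable if and only if $m\gtrsim k+\log n$.

## 1 Introduction

Finetuning on a small part of a large pool saves both labels and computation. Per-sample gradients indicate which samples are worth keeping, but they are too large to store, so practical selectors work with random projections of them [1, 2]. The width of the projection is the memory spent on each sample.

Dong, Phan, Pan and Lei [1] analyzed this approach in the kernel regime. Let $\Sigma$ be the second moment of $N$ gradients, and let $\tau_k$ be the sum of its eigenvalues beyond the $k$-th. Their intrinsic dimension $\bar r$ is the least $k\ge1$ with $\tau_k\le\operatorname{tr}(\Sigma)/N$. Their main theorem [1, Theorem 3.1] concerns subsets $S$ of size $n>m$ whose sketched moments satisfy $\tilde\Sigma\preceq c_S\tilde\Sigma_S$, together with a rank condition and an eigenvalue lower bound $\gamma_S$. It states that
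$$\mathbb E[\mathrm{ER}(\theta_S)]\lesssim\frac{c_S}{n}\Big(\sigma^2m+\operatorname{tr}(\Sigma)\|\theta_*\|^2\Big),\qquad m=\max\Big\{\sqrt{\operatorname{tr}(\Sigma)/\gamma_S},\,11\bar r\Big\}.\tag{1}$$
Their algorithm solves a heuristic relaxation and is not shown to produce such a subset. Moreover, $\bar r$ is polynomial in $N$ when the spectrum decays polynomially. This raises a first question:

<p align="center"><i>What risk can be guaranteed from a sketch, with no assumption on the gradients?</i></p>

**The bias depends only on the tail of the spectrum.** Let $d_\alpha=\operatorname{tr}(\Sigma(\Sigma+\alpha I)^{-1})$ be the effective dimension. For arbitrary gradients and $m=O(k+\log n)$, StRS has risk $O(\sigma^2d_\alpha/n+\alpha\|\theta_*\|^2)$ for every ridge parameter $\alpha\ge\tau_k/n$. With the sketch size and budget of (1), it has risk
$$O\Big(\frac{\sigma^2\bar r}{n}+\frac{\operatorname{tr}(\Sigma)\|\theta_*\|^2}{N\bar r}\Big).$$
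The bias in (1) therefore drops by a factor of $c_SN\bar r/n$, and the conditions on $S$ disappear.

The sketch may be far narrower than $d_\alpha$, in which case it misses most of the directions that are learned. This raises a second question:

<p align="center"><i>Exactly how does the best achievable risk depend on the width of the sketch?</i></p>

**Each column beyond the $k$-th improves the exponent.** With $q=m-k\ge2$ spare columns, the noiseless minimax rate is $n^{-q/(q+2)}$. A narrow sketch occasionally makes an important group of samples look ordinary. Such events are rare, but ridge regression can concentrate its error on the one group that was missed, and no selection rule can prevent this.

Our contributions are as follows.

- We give an efficient sketch-based selector with an unconditional risk bound. It needs no sample weights, no bound on gradient norms and no logarithmic oversampling (Theorem 3.2).
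- We prove matching lower bounds for all sketch-based rules, which identify the minimax risk and the necessary sketch size (Theorem 4.1, Corollary 4.2).
- We sharpen (1) in its original conditional form (Proposition 2.2).

### 1.1 Related Works

**Gradient sketching.** The closest work is [1]. Hu, Hu, Ma and Zhao [3] show that order $d_\alpha/\varepsilon^2$ columns are sufficient, and necessary in the worst case, to preserve regularized influence scores to accuracy $\varepsilon$. Our results show that selection can need far fewer columns than preserving these scores does. We know of no earlier determination of the minimax selection risk as a function of $m$.

**Ridge regression and experimental design.** For i.i.d. uniform sampling, Mourtada and Rosasco [4] obtain risk $O(\sigma^2d_\alpha/n+\alpha\|\theta_*\|^2)$ when $\alpha\gtrsim\max_i\|g_i\|^2/n$. We replace the largest squared gradient norm by $\tau_k$, which can be arbitrarily smaller. Regularized volume and determinantal sampling [5, 6] give guarantees in terms of effective dimensions, using the unsketched data.

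**Sampling recovery.** The barrier method [7] gives weighted least squares with constant oversampling [8, 9], and we use [9] for our seed set. Chkifa, Dolbeault, Krieg and Ullrich [10] obtain squared noiseless error $O(\lambda_{k+1}+\tau_k/n)$ for $n\ge2k$, uniformly over the unit ball, using weights and the exact spectral decomposition. The rate $\tau_k/n$ is thus already available with full access to the gradients. Our contribution concerns what can be done from a sketch. Fitting only within the range of the sketch leaves a bias that does not vanish as $n$ grows.

**Adaptive sampling and proof techniques.** Following a seed set by residual sampling comes from low-rank approximation [11], as does estimating the residuals by a sketch [12]. Our variance recursion resembles the one for randomly pivoted Cholesky [13], whose interpolation error is bounded in [14] with a logarithmic loss. The bias argument combines a telescoping identity for ridge regression [15] with online-to-batch averaging [16]. One step of the lower bound is a variant of the isolation lemma [17].

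### 1.2 Notations

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants, and add a subscript $m$ when the constant may depend on $m$. For a matrix $A$, its $i$-th row is $A_i$, its rows indexed by $S$ form $A_S$, and $P_A$ is the orthogonal projector onto its range. For $a\in\mathbb R^N$, let $\operatorname{av}(a)=\frac1N\sum_ia_i$. Gaussian matrices have i.i.d. $\mathcal N(0,1)$ entries.

## 2 Data Selection for Finetuning

**Finetuning.** We use the linearized model of [1]. The rows $g_i$ of $G\in\mathbb R^{N\times r}$ are the gradients of the pre-trained model, and $y\in\mathbb R^N$ holds the labels minus the pre-trained predictions. Let $\Sigma=G^\top G/N$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\tau_k=\sum_{j>k}\lambda_j$. For every $k$,
$$d_\alpha\le k+\tau_k/\alpha.\tag{2}$$

**Assumption 2.1 (Ground truth).** We have $y=f+z$, where $f$ is deterministic and $\|f-G\theta_*\|_\infty\le\eta$. The noise is independent of the sketch and the selection, with $\mathbb Ez=0$ and $\mathbb Ezz^\top\preceq\sigma^2I$.

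The analysis in [1] corresponds to $\eta=0$. A positive $\eta$ allows for linearization error.

**Data selection.** The selector sees $Y=G\Gamma$, with $\Gamma\in\mathbb R^{r\times m}$ Gaussian. Given a budget $n\le N$, it returns $S\subseteq[N]$ with $|S|\le n$. The finetuned model and its excess risk are
$$\theta_S=\arg\min_\theta\ \frac1n\|G_S\theta-y_S\|^2+\alpha\|\theta\|^2,\qquad\mathrm{ER}(\theta)=\frac1N\|G\theta-f\|^2.\tag{3}$$

### 2.1 Moment Matching: A Sharper Conditional Bound

We first improve (1) on its own terms. Let $\tilde\Sigma=Y^\top Y/N$ and $\tilde\Sigma_S=Y_S^\top Y_S/n$.

**Proposition 2.2 (Moment matching (Appendix A)).** *Let $\eta=0$, $k\ge1$, $m\ge4k$, and let $\tau>0$ satisfy $\tau\ge\tau_k$. Set $\alpha=N\tau/(nk)$. With probability at least $0.9$ over $\Gamma$, simultaneously for all $S$ and $c_S\ge n/N$ with $\tilde\Sigma\preceq c_S\tilde\Sigma_S$,*
$$\mathbb E_z[\mathrm{ER}(\theta_S)]\lesssim\frac{c_S}n\Big(\sigma^2k+\frac{N\tau}k\|\theta_*\|^2\Big).$$

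Taking $k=\bar r$ and $\tau=\operatorname{tr}(\Sigma)/N$ removes $\gamma_S$ and the rank condition from (1), and divides its bias by $\bar r$.

None of our proofs uses the theorems of [1]. The proof of [1, Theorem 2.2] invokes $\Sigma_S+\alpha I\succeq P\Sigma_SP+\alpha(I-P)$ for $\Sigma_S=G_S^\top G_S/n$, which can fail when the projector $P$ does not commute with $\Sigma_S$.

## 3 Stopped Residual Sampling

### 3.1 Fit the Leading Directions via a Seed Set

The first stage uses the following published result.

**Lemma 3.1 (Dolbeault and Chkifa [9]).** *Given a subspace $V\subseteq\mathbb R^N$ of dimension $p\ge2$, a randomized algorithm returns $S_0\subseteq[N]$ with $|S_0|\le2p-2$ and a linear projection $M$ onto $V$ whose columns outside $S_0$ vanish. For every fixed $v\in\mathbb R^N$,*
$$\mathbb E\|(I-M)v\|^2\le13\operatorname{dist}(v,V)^2.$$

This is [9, Theorem 1.1, equation (2)] for the uniform measure on $[N]$, with their parameters $\kappa=0$ and $r=2$. The matrix $M$ is their weighted least-squares projection, and their constant is $1+(1-2^{-1/2})^{-2}<13$. We use $M$ only to compute sampling scores.

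### 3.2 Control the Tail via Randomly Stopped Sampling

> **Algorithm 3.1 (StRS).** Input: the sketch $Y$, the budget $n$, and a mode.
>
> 1. In *split mode* with parameter $k$, set $p=2k+1$ if $k\ge1$ and $p=0$ if $k=0$. In *recycled mode*, set $p=m$. Write $Y=[Y_1,Y_2]$, where $Y_1$ has $p$ columns.
> 2. Using only $Y_1$, extend its range to a $p$-dimensional space and apply Lemma 3.1. If $p=0$, take $S_0=\emptyset$ and $M=0$. Put $Q=I-M$.
> 3. Compute $b_i=\|Q_i\|^2$ and
> $$s_i=\|(QY_2)_i\|^2\ \ \text{(split)},\qquad s_i=\sum_jQ_{ij}^2(P_Y)_{jj}\ \ \text{(recycled)}.$$
> 4. Set $\pi_i=\frac{b_i}{2\sum_jb_j}+\frac{s_i}{2\sum_js_j}$. If $s=0$, take $\pi\propto b$.
> 5. Let $\ell=\lfloor(n-|S_0|)/2\rfloor$. Draw $t_*$ uniformly from $\{\ell,\dots,2\ell-1\}$, and draw $i_1,\dots,i_{t_*}$ i.i.d. from $\pi$.
>
> Output: $S=S_0\cup\{i_1,\dots,i_{t_*}\}$.

**Theorem 3.2 (Main result I: risk of StRS (Appendix B)).** *Let $G$ be arbitrary, let Assumption 2.1 hold, and let $k\ge0$. Run StRS either*

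*(i) in split mode with parameter $k$, where $q:=m-p\ge1$ and $n\ge\max\{8k,2\}$; or*

*(ii) in recycled mode, where $q:=m-k\ge2$ and $n\ge4m$.*

*Then for every positive $\alpha\ge\alpha_0:=\tau_k\,n^{-q/(q+2)}$,*
$$\mathbb E[\mathrm{ER}(\theta_S)]\le C\Big(\underbrace{\sigma^2d_\alpha/n}_{\textbf{variance}}+\underbrace{\alpha\|\theta_*\|^2+\eta^2}_{\textbf{bias}}\Big).\tag{4}$$
*The expectation is over the sketch, the selection and the noise. The constant $C$ is absolute in (i) and depends only on $m$ in (ii).*

**Corollary 3.3 (Intrinsic and effective dimensions (Appendix B)).** *Let $k\ge1$, $m\ge11k$ and $n\ge8k$. In split mode, (4) holds for every positive $\alpha\ge\tau_k/k$, and for such $\alpha$ we have $d_\alpha\le2k$. In particular:*

*(i) for $k=\bar r$ and a suitable $\alpha$, the risk is $O\big(\sigma^2\bar r/n+\operatorname{tr}(\Sigma)\|\theta_*\|^2/(N\bar r)+\eta^2\big)$;*

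*(ii) any given $\alpha>0$ is admissible once $k\ge2d_\alpha$.*

**Remark 3.4 (A constant number of columns can suffice).** Let $\lambda_j=j^{-a}$ for $j\le N$, with $a>1$, $\sigma=\|\theta_*\|=1$ and $\eta=0$. Take $k=0$, $m=\lceil2a\rceil$ and $\alpha=\operatorname{tr}(\Sigma)\,n^{-a/(a+1)}$. Then (4) gives the usual nonparametric rate $O_a(n^{-a/(a+1)})$, whatever the individual gradient norms are. Here $d_\alpha$ has order $n^{1/(a+1)}$, while (1) requires both $m$ and $n$ to have order at least $\min\{N,N^{1/(a-1)}\}$.

**Remark 3.5 (Computational cost).** The matrix $M$ has at most $2p$ nonzero columns. After the single pass that forms $Y$, a direct implementation takes $O(Np^3+Nm(p+1))$ operations and $O(Nm)$ memory. The selector needs none of $\sigma$, $\theta_*$ and $\alpha$.

## 4 Optimality

For $\tau,B>0$, let $\mathcal P_k$ be the class of instances, with any $N\ge n$ and any $r$, such that
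$$\tau_k\le\tau,\qquad\|\theta_*\|\le B,\qquad\eta=0,\qquad z\sim\mathcal N(0,\sigma^2I).$$
A *sketch-based rule* computes $S$ and $\alpha$ from $Y$ and independent randomness, and then finetunes by (3). It may know $k,\tau,B$ and $\sigma$. Both StRS and the selector of [1] use only $Y$. Define
$$\mathfrak R=\inf_{\text{sketch-based rules}}\ \sup_{\mathcal P_k}\ \mathbb E[\mathrm{ER}(\theta_S)].$$

**Theorem 4.1 (Main result II: lower bounds (Appendix C)).** *Let $m,n\ge1$ and $k\ge0$.*

*(i) Even with a selector that sees $G$ and an arbitrary estimator, the worst-case risk over $\mathcal P_k$ is*
$$\gtrsim\sigma^2k/n+\min\{\tau B^2,\ \sigma B\sqrt{\tau/n}\}+\tau B^2/n.$$

*(ii) If $m>k$, then*
$$\mathfrak R\gtrsim\frac{\tau B^2}{(k+1)^2}\,n^{-\frac{m-k}{m-k+2}}.$$

*(iii) If $m<k$, then $\mathfrak R=\infty$.*

*Parts (ii) and (iii) hold even if $\alpha$ is tuned with knowledge of $G$, $\theta_*$ and $S$.*

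**Corollary 4.2 (Minimax risk).** *Let $n\ge2$. If $k=0$, assume $\sigma^2\le n\tau B^2$. Then*
$$\mathfrak R\asymp\frac{\sigma^2k}n+\sigma B\sqrt{\frac\tau n}+\tau B^2\,n^{-\frac{m-k}{m-k+2}}$$
*in each of the following cases:*

*(a) $m\ge k+2$ and $n\ge4m$, with constants depending only on $m$;*

*(b) $k=0$ and $m\ge1$, with absolute constants;*

*(c) $n\ge8k$ and $m\ge2k+1+\log n$, with absolute constants.*

*Proof.* For the upper bounds, apply Theorem 3.2 and (2) with $\alpha=\tau n^{-q/(q+2)}+\sigma\sqrt{\tau/n}/B$. Use recycled mode in (a) and split mode otherwise. In (c), we have $n^{-q/(q+2)}\le e^2/n$. The lower bounds follow from Theorem 4.1. If $\sigma^2>n\tau B^2$, then $k\ge1$ and the middle term is at most $\sigma^2k/n$. ∎

**Remark 4.3 (The necessary sketch size).** Let $\sigma=0$ and $n\ge\max\{8k,2\}$. Since $\mathcal P_0\subseteq\mathcal P_k$, Theorem 4.1(ii) gives $\mathfrak R\gtrsim\tau B^2n^{-m/(m+2)}$ for every $k$. Together with part (iii), this shows that $\mathfrak R=O(\tau B^2/n)$ requires $m=\Omega(k+\log n)$. Case (c) shows that this order suffices.

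## 5 Discussion, Limitations, and Future Directions

A gradient sketch has two tasks in data selection. About $k$ columns locate the leading directions, and the remaining columns measure how much of each sample is left unexplained. The second task determines the exponent of the bias and saturates at $\Theta(\log n)$ columns.

The bound (4) holds in expectation for each fixed target, and the selected set has a random size of at most $n$. The lower bounds in terms of $m$ concern Gaussian sketches, the unweighted estimator (3) and pools of unrestricted size. Other estimators, or side information such as exact residual norms, may avoid them. The constants are not optimized, and those in Theorem 4.1(ii) are far from practical values. For $k\ge1$, the cases $m\in\{k,k+1\}$ remain open, as does the best dependence on $m$ in Corollary 4.2(a).

## A Proofs for Section 2

A Gaussian $j\times p$ matrix $\Omega_1$ with $p\ge j+2$ satisfies the inverse Wishart identity $\mathbb E\|\Omega_1^\dagger\|_F^2=j/(p-j-1)$. We also use the following bounds.

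**Lemma A.1 ([18, proof of Theorem 10.5, and Theorem 10.6]).** *Let $\Omega$ be Gaussian with $p\ge j+2$ columns, and let $G^\perp=(I-P_{G\Omega})G$. Then*
$$\mathbb E\|G^\perp\|_F^2\le\Big(1+\frac j{p-j-1}\Big)N\tau_j.$$
*If $j\ge2$, then also*
$$\mathbb E\|G^\perp\|_2\le\Big(1+\sqrt{\tfrac j{p-j-1}}\Big)\sqrt{N\lambda_{j+1}}+\frac{e\sqrt p}{p-j}\sqrt{N\tau_j}.$$

Put $A_S=n\alpha I+G_S^\top G_S$, $\bar\theta_S=A_S^{-1}G_S^\top f_S$ and $u(S)=G\bar\theta_S-f$. Since $\theta_S-\bar\theta_S=A_S^{-1}G_S^\top z_S$ is centered and $G_S^\top G_S\preceq A_S$,
$$\frac1N\|u(S)\|^2\le\mathbb E_z[\mathrm{ER}(\theta_S)]\le\frac1N\|u(S)\|^2+\sigma^2\operatorname{tr}(\Sigma A_S^{-1}).\tag{5}$$

*Proof of Proposition 2.2.* Let $G^\perp=(I-P_Y)G$. Apply Lemma A.1 to the first $4k$ columns with $j=2k$, using $\lambda_{2k+1}\le\tau/k$. This gives $\mathbb E\|G^\perp\|_2\le6\sqrt{n\alpha}$. By Markov's inequality, $\|G^\perp\|_2^2\le3600\,n\alpha$ with probability at least $0.9$. This event does not involve $S$.

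Moment matching says that $\|w\|^2/N\le c_S\|w_S\|^2/n$ for all $w$ in the range of $Y$. Taking $w=P_YGv=Gv-G^\perp v$ gives
$$v^\top\Sigma v\le\frac{2c_S}n\|G_Sv\|^2+\Big(\frac{2c_S}n+\frac1N\Big)\|G^\perp v\|^2\lesssim\frac{c_S}n\,v^\top A_Sv.$$
With $v=\theta_*-\bar\theta_S=n\alpha A_S^{-1}\theta_*$, the first term on the right of (5) is $O(c_S\alpha\|\theta_*\|^2)$.

For the second term, split $\Sigma$ into its leading rank-$k$ part and its tail. By the last display, the leading part contributes $O(c_Sk/n)$ to the trace. The tail contributes at most $\tau/(n\alpha)=k/N\le c_Sk/n$. ∎

## B Proofs for Section 3

Write $h_i(S)=g_i^\top A_S^{-1}g_i$, which is nonincreasing in $S$. Under the hypotheses of Theorem 3.2, either $S_0=\emptyset$ and $n\ge2$, or $|S_0|\le n/2$ and $n\ge8$. In both cases $\ell\ge n/6$.

### B.1 Upper Bounding Bias and Variance

**Lemma B.1.** *Fix $S_0$, $\pi$ and $\kappa\ge1$. Define the undersampled set and its mass by*
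$$U=\{i\notin S_0:\ 1+h_i(S_0)>\kappa N\pi_i\},\qquad\delta=\frac1N\sum_{i\in U}(1+h_i(S_0)).$$
*Then, over step 5 of the algorithm and the noise,*
$$\mathbb E[\mathrm{ER}(\theta_S)]\le(6\kappa+1+n\delta)\big(\alpha\|\theta_*\|^2+\eta^2\big)+\sigma^2\Big(\frac{6e\kappa\,d_\alpha}n+\delta\Big).$$

*Proof.* Extend the draws to $2\ell$ steps, and let $S_t=S_0\cup\{i_1,\dots,i_t\}$. Each of these sets has size at most $n$. For $i\notin U\cup S_t$,
$$\frac{\pi_i}{1+h_i(S_t)}\ge\frac1{\kappa N}.\tag{6}$$

**Bias.** Define
$$\Phi(S)=\min_\theta\big\{\|G_S\theta-f_S\|^2+n\alpha\|\theta\|^2\big\}.$$
Evaluating at $\theta_*$ shows that $0\le\Phi(S)\le\Phi_*:=n(\alpha\|\theta_*\|^2+\eta^2)$ whenever $|S|\le n$. At $\theta=\bar\theta_S+w$, the objective equals $\Phi(S)+w^\top A_Sw$. Hence, for $i\notin S$,
$$\Phi(S\cup\{i\})-\Phi(S)=\min_w\big\{w^\top A_Sw+(u_i(S)+g_i^\top w)^2\big\}=\frac{u_i(S)^2}{1+h_i(S)}.\tag{7}$$
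For $t<2\ell$, split $\|u(S_t)\|^2/N$ into three parts.

- Indices in $S_t$ contribute at most $\Phi(S_t)/N\le\Phi_*/N$.
- Indices in $U\setminus S_t$ contribute at most $\delta\Phi_*$, by (7).
- The other indices contribute at most $\kappa\,\mathbb E[\Phi(S_{t+1})-\Phi(S_t)\mid S_t]$, by (6) and (7).

The last contribution telescopes when we take expectations and average over $\ell\le t<2\ell$. Therefore
$$\mathbb E\|u(S)\|^2/N\le(1/N+\delta+\kappa/\ell)\,\Phi_*.$$

**Variance.** Let $X_t=A_{S_t}^{-1}$, $\Sigma'=\frac1N\sum_{i\notin U}g_ig_i^\top$ and $a=1+1/N$. We have $\sum_{i\notin U\cup S_t}g_ig_i^\top\succeq N\Sigma'-A_{S_t}$. The Sherman–Morrison formula and (6) then give
$$\mathbb E[X_{t+1}\mid S_t]=X_t-\sum_{i\notin S_t}\pi_i\frac{X_tg_ig_i^\top X_t}{1+h_i(S_t)}\preceq aX_t-\frac1\kappa X_t\Sigma'X_t.$$
Let $v$ be a unit eigenvector of $\Sigma'$ with eigenvalue $\mu$, and let $x_t=\mathbb E\,v^\top X_tv>0$. Since $\Sigma'\succeq\mu vv^\top$, Jensen's inequality gives $x_{t+1}\le ax_t-\mu x_t^2/\kappa$. Taking reciprocals,
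$$\frac a{x_{t+1}}\ge\frac1{x_t}+\frac\mu{a\kappa},\qquad\text{so}\qquad\frac{a^\ell}{x_\ell}\ge n\alpha+\frac{\ell\mu}{a\kappa}\ge\frac{\ell(\alpha+\mu)}{a\kappa}.$$
Now $a^{\ell+1}\le e$, and $\Sigma'\preceq\Sigma$. Summing $\mu x_\ell$ over an eigenbasis yields $\mathbb E\operatorname{tr}(\Sigma'X_\ell)\le e\kappa d_\alpha/\ell$. Finally, $S\supseteq S_\ell\supseteq S_0$ implies
$$\operatorname{tr}(\Sigma A_S^{-1})\le\operatorname{tr}(\Sigma'X_\ell)+\delta.$$
Substituting both estimates into (5) proves the lemma. ∎

### B.2 From Residual Estimates to Risk

Let $\rho_i=\|(QG)_i\|^2$ be the true residuals, which the selector cannot see.

**Lemma B.2.** *Suppose that $\omega,\Delta_1,\dots,\Delta_N\ge0$ are functions of $(\Gamma,S_0,M)$ and that, for some $C_0\ge1$,*
$$\rho_i\le\omega s_i+\Delta_i\ \ \text{for all }i,\qquad\mathbb E[\omega\operatorname{av}(s)]\le C_0n\alpha_0,\qquad\mathbb E\operatorname{av}(\Delta)\le C_0\alpha_0.$$
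*Then (4) holds with $C=O(C_0)$.*

*Proof.* Let $i\notin S_0$. The row $M_i$ is supported on $S_0$, so $b_i=1+\|M_i\|^2$. Since $G=MG+QG$, the Cauchy–Schwarz inequality gives, for every $v$,
$$(g_i^\top v)^2\le\Big(\|M_i\|^2+\frac{\rho_i}{n\alpha}\Big)\big(\|G_{S_0}v\|^2+n\alpha\|v\|^2\big).$$
Consequently,
$$1+h_i(S_0)\le b_i+\frac{\omega s_i+\Delta_i}{n\alpha}.\tag{8}$$

Condition on $(\Gamma,S_0,M)$ and choose
$$\kappa=4\Big(\operatorname{av}(b)+\frac{\omega\operatorname{av}(s)}{n\alpha}\Big).$$
We have $\kappa\ge1$ because $b_i\ge1$ for at least half of the indices. Also $\kappa N\pi_i\ge2\big(b_i+\omega s_i/(n\alpha)\big)$. For $i\in U$, inequality (8) therefore gives $1+h_i(S_0)\le2\Delta_i/(n\alpha)$.

Applying Lemma 3.1 to the coordinate vectors gives $\mathbb E\operatorname{av}(b)\le13$. Hence
$$\mathbb E\kappa\le4(13+C_0),\qquad\mathbb E\delta\le\frac{2C_0\alpha_0}{n\alpha}.$$
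Since $\alpha_0\le\min\{\operatorname{tr}\Sigma,\alpha\}$, we also have
$$d_\alpha\ge\frac{\operatorname{tr}\Sigma}{\operatorname{tr}\Sigma+\alpha}\ge\frac{\alpha_0}{2\alpha}.$$
Thus $\mathbb E\delta\lesssim C_0\min\{1,d_\alpha\}/n$. Taking expectations in Lemma B.1 finishes the proof. ∎

### B.3 Proof of Theorem 3.2

Set $\varepsilon=n^{-2/(q+2)}/e$, so that $\tau_k/\varepsilon=en\alpha_0$ and $\tau_k(e\varepsilon)^{q/2}=\alpha_0$. We use the Chernoff bound
$$\mathbb P(\chi_q^2<qx)\le(ex)^{q/2}\qquad(x>0).\tag{9}$$
It remains to verify the hypotheses of Lemma B.2.

**Split mode.** Lemmas 3.1 and A.1 give $\mathbb E\operatorname{av}(\rho)\le26\tau_k$ for $k\ge1$. For $k=0$ we have $\operatorname{av}(\rho)=\tau_0$. The last $q$ columns of $\Gamma$ are independent of $Q$. Given $Q$, each $s_i$ therefore has the law of $\rho_i\chi_q^2$. Take
$$\omega=\frac1{q\varepsilon},\qquad\Delta_i=\rho_i\mathbf 1\{s_i<q\varepsilon\rho_i\}.$$
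By (9), the hypotheses hold with $C_0=26e$.

**Recycled mode.** Pad $G$ with zero columns if necessary. By rotational invariance we may write $G=[G_1,G_2]$, where $G_1$ has $k$ columns and $\|G_2\|_F^2=N\tau_k$. Accordingly, $Y=G_1\Gamma_1+G_2\Gamma_2$.

Let $O_1\in\mathbb R^{m\times k}$ and $O_2\in\mathbb R^{m\times q}$ be orthonormal bases of the row space and the kernel of $\Gamma_1$. Then $\Gamma_1$, $\Gamma_2O_1$ and $\Gamma_2O_2$ are independent Gaussian matrices. With $t_j$ the $j$-th row of $G_2$, define
$$\xi=1+\|\Gamma_1^\dagger\|_F^2,\qquad\nu_j=\|t_j\|^2+\|t_j\Gamma_2O_1\|^2,\qquad\hat\nu_j=\|t_j\Gamma_2O_2\|^2.$$
The variable $\xi$ is independent of $(\nu,\hat\nu)$, and $\mathbb E\xi\le k+1$. For each $j$, the pair $(\nu_j,\hat\nu_j)$ has the law of $\|t_j\|^2(1+\chi_k^2,\ \chi_q^2)$, with independent chi-squares.

Multiplying $QY=0$ by $\Gamma_1^\dagger$ gives $QG=Q[-G_2\Gamma_2\Gamma_1^\dagger,\ G_2]$. The $j$-th row of the bracketed matrix has squared norm at most $\xi\nu_j$. Each row of $Q$ has at most $2m$ nonzero entries, so
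$$\rho_i\le2m\xi\sum_jQ_{ij}^2\nu_j.$$
Moreover, $G_2\Gamma_2O_2=YO_2$ has its columns in the range of $Y$. Hence $\hat\nu_j\le(P_Y)_{jj}\sum_l\hat\nu_l$. It follows that $\rho_i\le\omega s_i+\Delta_i$ for
$$\omega=\frac{2m\xi}\varepsilon\sum_l\hat\nu_l,\qquad\Delta_i=2m\xi\sum_jQ_{ij}^2\,\nu_j\mathbf 1\{\hat\nu_j<\varepsilon\nu_j\}.$$

Lemma 3.1 gives $\mathbb E[\sum_iQ_{ij}^2\mid\Gamma]\le13$, and so $\mathbb E[\operatorname{av}(s)\mid\Gamma]\le13m/N$. Since $\mathbb E\sum_l\hat\nu_l=qN\tau_k$, we obtain $\mathbb E[\omega\operatorname{av}(s)]\lesssim_m\tau_k/\varepsilon$. Finally, (9) gives
$$\mathbb E\big[\nu_j\mathbf 1\{\hat\nu_j<\varepsilon\nu_j\}\big]\le\|t_j\|^2(e\varepsilon)^{q/2}\,\mathbb E(1+\chi_k^2)^{1+q/2}.$$
Thus $\mathbb E\operatorname{av}(\Delta)\lesssim_m\alpha_0$. ∎

*Proof of Corollary 3.3.* Here $q\ge8k$, so $n^{q/(q+2)}\ge(8k)^{1-1/(4k)}\ge k$. Hence $\alpha_0\le\tau_k/k$, and (2) gives $d_\alpha\le2k$. For (i), take $\alpha=\operatorname{tr}(\Sigma)/(N\bar r)$. For (ii), at most $2d_\alpha\le k$ eigenvalues exceed $\alpha$. Therefore
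$$\tau_k\le\sum_{j>k}\frac{2\alpha\lambda_j}{\lambda_j+\alpha}\le2\alpha d_\alpha\le k\alpha.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1(i)

Take $D$ groups of $n$ identical rows, with the rows of group $j$ equal to $\sqrt{\mu D}\,e_j$. Then $\Sigma=\mu I_D$. Give $\theta_*$ independent uniform coordinates $\pm B/\sqrt D$.

The selection is independent of these signs, and at least $D/2$ groups receive at most $2n/D$ samples. Suppose that $D>2n$ or $2n\mu B^2\le\sigma^2D$. Then each such group is either unobserved or has signal-to-noise ratio at most one. Any estimator gets its sign wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$, at a cost of at least $\mu B^2/D$. The risk is therefore at least $\mu B^2/14$.

The three terms follow from the three choices
$$(D,\mu)=\Big(k,\frac{\sigma^2k}{2nB^2}\Big),\qquad\Big(\Big\lceil\frac{B\sqrt{2n\tau}}\sigma\Big\rceil,\frac\tau D\Big),\qquad\Big(2n+1,\frac\tau D\Big).$$
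Each lies in $\mathcal P_k$. A choice is omitted when its term is zero. ∎

### C.2 Lower Bounding Interpolation Error

Put $F=50000n$. Let $H$ be a matrix with $N_0$ rows and a distinguished coordinate vector $e_0$. For $S\subseteq[N_0]$ and $X\in\mathbb R^{N_0\times k}$, let $\Pi_{X,S}$ be the orthogonal projector onto the kernel of $[X,H]_S$. Define
$$\mathcal E(H,S)=\mathbf 1\{\|H\|_F^2\le F\}\cdot\operatorname*{ess\,inf}_X\big\|[X,H]\,\Pi_{X,S}(0,e_0)\big\|^2,$$
where the essential infimum is with respect to Lebesgue measure. For $k=0$, the matrix $X$ is absent. Considering small $X$ shows that $\mathcal E\le F$.

**Lemma C.1.** *Let $q\ge1$ and $n\ge e^{100q}$. There is a random matrix $H$ of fixed size with the following property. Let $\Gamma$ be an independent Gaussian matrix with $q$ columns. Every set $S$ with $|S|\le n$ that is computed from $H\Gamma$ and independent randomness satisfies*
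$$\mathbb E\,\mathcal E(H,S)\gtrsim n^{2/(q+2)}/(k+1)^2.$$

*Proof.* **Construction.** Set
$$D=800q^2,\quad A=D+k,\quad N_1=32n,\quad T=160q,\quad K=\lceil e^{15q}\rceil,$$
$$R=\tfrac12e^{-32}n^{2/(q+2)},\quad R_j=2^{j/q}R,\quad L=\Big\lfloor\frac{N_1}{TR}\Big\rfloor,\quad\beta=\tfrac34(2R)^{-q/2}.$$
The hypothesis on $n$ gives $2\le R\le n^{2/3}/5$ and $L\ge n/(10qR)$. It follows that
$$L\beta\ge\frac{3e^{16(q+2)}}{20q}\ge2K,\qquad T\sqrt{\frac{K2^q}{N_1}}\le0.01,\qquad\frac{n2^{-q}}{D(D+1)}\ge5R.\tag{10}$$

Work in $\mathbb R^D\oplus\operatorname{span}(e_0,\dots,e_L)$. Each occurrence of $\zeta$ below denotes an independent $\mathcal N(0,I_D/D)$ vector in the first summand. Give the clusters $c\in[L]$ independent *levels* $J_c$, with $\mathbb P(J_c=j)=\frac34\,4^{-j}$ for $j\ge0$. The base matrix $H_*$ has two kinds of rows.

- There are $A+1$ *anchors* $\sqrt{n/A}\,\zeta$, numbered $0,\dots,A$.
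- There are $N_1$ *ordinary rows*. Each independently joins cluster $c$ with probability $T/N_1$, for $c\in[L]$, and then equals $\zeta+\sqrt{R_{J_c}}\,e_c$. With the remaining probability $p_0\ge1/2$, it joins no cluster and equals $\sqrt2\,\zeta$.

Since $\mathbb ER_{J_c}\le3R/2$, we have $\mathbb E\|H_*\|_F^2\le2n+3.5N_1=114n$. The event $\mathcal B=\{\|H_*\|_F^2\le F/4\}$ therefore has probability at least $0.99$.

Let $Z$ consist of the first $D$ rows of $\Gamma$, and put $W=Z^\top Z/D$. Since $\mathbb E\|W-I\|_F^2=q(q+1)/D$, the event $\mathcal W=\{I/2\preceq W\preceq2I\}$ also has probability at least $0.99$.

Call a cluster *large* if it has at least $T/2$ rows, and *missed* if none of its rows is selected. Let $\mathcal M$ be the set of large missed clusters. Throughout the proof, $\mathbb P$ refers to running the rule on $H_*$.

**Step 1: some large cluster is missed.** Condition on the anchors and on a value of $Z$ for which $\mathcal W$ holds. Put $\mu_c=\sqrt{R_{J_c}}\,\Gamma^\top e_c$. The sketch $x_i$ of an ordinary row has density $\phi_{\mu_c}=\mathcal N(\mu_c,W)$ if the row is in cluster $c$, and density $\phi=\mathcal N(0,2W)$ if it is in no cluster.

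The $\mu_c$ are i.i.d. Since $I/2\preceq W\preceq RI$, the level-zero component of their density is pointwise at least $\beta$ times the density of $\mathcal N(0,W)$. We may therefore regard each $\mu_c$ as drawn from $\mathcal N(0,W)$ with probability $\beta$, and from another law otherwise. By (10) and Chebyshev's inequality, the first option occurs at least $K$ times with probability at least $1-2/K$.

Condition on these options, and let $\mathcal K$ be the first $K$ such clusters. Condition also on $\mu_c$ for $c\notin\mathcal K$. The remaining means $\mu=(\mu_c)_{c\in\mathcal K}$ are i.i.d. $\mathcal N(0,W)$, and
$$\mathbb E\phi_{\mu_c}=\phi,\qquad\mathbb E\int\phi_{\mu_c}^2/\phi=2^q.$$
For the second identity, whiten by $W$. Each coordinate then contributes $\frac2{\sqrt3}\mathbb Ee^{\gamma^2/3}=2$, where $\gamma\sim\mathcal N(0,1)$.

Given $\mu$, the $x_i$ are i.i.d. with density
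$$\psi_\mu=\psi+\frac T{N_1}\sum_{c\in\mathcal K}(\phi_{\mu_c}-\phi),\qquad\text{where }\psi=\mathbb E\psi_\mu\ge\phi/2.$$
The summands are independent and centered, so $\mathbb E\chi^2(\psi_\mu\|\psi)\le2T^2K2^q/N_1^2$. Now use $\mathrm{KL}\le\chi^2$, additivity of KL over the $N_1$ rows, Pinsker's inequality and (10). They show that the law of $(\mu,x)$ is within total variation $0.01$ of the product law $\operatorname{Law}(\mu)\otimes\psi^{\otimes N_1}$.

Given $(\mu,x,S)$, the cluster memberships of the rows are independent. Reveal the members of the clusters in $\mathcal K$ one cluster at a time. At the turn of $c$, each unassigned row independently belongs to $c$ with odds at most
$$o_{ci}=\frac{2T\phi_{\mu_c}(x_i)}{N_1\phi(x_i)}.$$
Whatever has been revealed, $c$ is thus missed with probability at least $\prod_{i\in S}(1+o_{ci})^{-1}\ge\exp(-\sum_{i\in S}o_{ci})$. The probability that no cluster in $\mathcal K$ is missed is therefore at most
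$$\mathbb E\prod_{c\in\mathcal K}\Big(1-\exp\Big(-\sum_{i\in S}o_{ci}\Big)\Big).$$
Passing to the product law changes this expectation by at most $0.01$. Under that law, given $(x,S)$, the factors are independent and $\mathbb E\sum_{i\in S}o_{ci}\le2Tn/N_1=10q$. By Jensen's inequality, the expectation under the product law is at most $(1-e^{-10q})^K\le\exp(-e^{5q})$.

By a Chernoff bound, some cluster in $\mathcal K$ fails to be large with probability at most $Ke^{-T/8}<0.01$. Collecting these estimates gives
$$\mathbb P(\mathcal W,\ \mathcal M\ne\emptyset)\ge0.9.\tag{11}$$

**Step 2: one missed cluster is isolated.** Discard the conditioning of Step 1. Condition instead on $Z$, all vectors $\zeta$, the memberships, all means $\mu_c$ and the randomness of the rule. These determine $S$ and $\mathcal M$. The levels remain independent, with
$$\mathbb P(J_c=j\mid\mu_c)\ \propto\ 4^{-j}R_j^{-q/2}e^{-\|\mu_c\|^2/(2R_j)}.$$
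Raising $j$ by one multiplies this probability by at least $1/(4\sqrt2)>1/6$.

Suppose $\mathcal M\ne\emptyset$. Map each configuration $(J_c)_{c\in\mathcal M}$ to the configuration obtained by raising its first maximal entry by one. This map is injective, and every image has a unique maximum. The maximum is therefore unique with conditional probability at least $1/6$.

Let $E_j$ be the event that all anchors are selected and exactly one cluster in $\mathcal M$ has level $j$. Either some anchor is unselected or all are selected, so (11) gives
$$\sum_{l=0}^A\mathbb P(l\notin S,\ \mathcal W,\ \mathcal B)+\sum_{j\ge0}\mathbb P(E_j\cap\mathcal B)\ge\frac{0.9}6-0.01=0.14.\tag{12}$$

**Step 3: an unselected anchor is costly.** Let $H^{(l)}$ be $H_*$ with anchor $l$ replaced by $\sqrt{2n/A}\,e_0$. If this row is unselected, then $(0,e_0)$ is orthogonal to all selected rows. In that case $\mathcal E=2n/A$, provided $\|H^{(l)}\|_F^2\le F$.

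Condition on $Z$, the other rows and their sketches. Up to the factor $\sqrt{n/A}$, the sketch of row $l$ has law $\mathcal N(0,2I)$ in $H^{(l)}$ and law $\mathcal N(0,W)$ in $H_*$. On $\mathcal W$, the first density is pointwise at least $2^{-q}$ times the second. If the other rows have total squared norm at most $F/4$, then $\|H^{(l)}\|_F^2\le F$. Running the rule on $H^{(l)}$ therefore gives
$$\mathbb E\,\mathcal E(H^{(l)},S)\ge\frac{2n}A\,2^{-q}\,\mathbb P(l\notin S,\ \mathcal W,\ \mathcal B).\tag{13}$$

**Step 4: an isolated cluster is costly.** Let $v_j=e_0-\sum_ce_c$, where the sum is over all large clusters of level $j$. Obtain $H^{[j]}$ from $H_*$ by adding $\delta_jv_j$ to anchor $0$, for a small $\delta_j>0$.

Suppose $E_j$ occurs for $H^{[j]}$, and let $c$ be the large missed cluster of level $j$. Almost surely, for almost every $X$, anchors $1,\dots,A$ of $[X,H^{[j]}]$ span $\mathbb R^{k+D}$. The span of the selected rows is then generated by $\mathbb R^{k+D}$, the directions of the clusters that are not missed, and $e_0-e_c$. Thus
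$$\Pi_{X,S}(0,e_0)=\big(0,(e_0+e_c)/2\big).$$
Every row of cluster $c$ has error $\sqrt{R_j}/2$. Hence $\mathcal E\ge TR_j/8$, provided $\|H^{[j]}\|_F^2\le F$.

To compare probabilities, put $w_j=Z(Z^\top Z)^{-1}\Gamma^\top v_j\in\mathbb R^D$. Let $H'$ be $H_*$ with $\delta_jw_j$ added to anchor $0$. Then $H'\Gamma=H^{[j]}\Gamma$, and $\|H'-H^{[j]}\|_F\to0$ almost surely as $\delta_j\to0$.

Anchor $0$ is a nondegenerate Gaussian vector in $\mathbb R^D$ and is independent of $w_j$. So the joint law of $H'$, $\Gamma$, the memberships and the levels converges in total variation to the base law. We can therefore fix $\delta_j$, independently of the rule, so that
$$\mathbb E\,\mathcal E(H^{[j]},S)\ge\frac{TR_j}8\Big(\mathbb P(E_j\cap\mathcal B)-\frac{2^{-j}}{200}\Big)_+.\tag{14}$$

**Step 5: mixing the instances.** Let $H=H^{(l)}$ with probability $\frac1{2(A+1)}$ for each $l$. Let $H=H^{[j]}$ with probability
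$$\tfrac12(1-2^{-1/q})\,2^{-j/q}\ge\frac R{4qR_j}.$$
After this weighting, the coefficients in (13) and (14) are at least $n2^{-q}/(A(A+1))$ and $TR/(32q)=5R$, respectively. By (10), both are at least $5R/(k+1)^2$. Now (12) gives
$$\mathbb E\,\mathcal E(H,S)\ge0.13\cdot\frac{5R}{(k+1)^2}.\qquad∎$$

### C.3 Proofs of Theorem 4.1(ii) and (iii)

By the first inequality in (5), we may take $\sigma=0$. By scaling, we may take $\tau=B=1$.

*Proof of (ii).* Let $q=m-k$.

**Small budgets.** If $n<e^{100q}$, then $n^{-q/(q+2)}\le e^{200}/n$. Take $G=I_{2n}$ and $\theta_*=e_i$ with $i$ uniform. With probability at least $1/2$, row $i$ is unselected, and the risk is then $1/(2n)$ for every $\alpha$. This proves the claim in this case.

**Embedding the hard instance.** Now let $n\ge e^{100q}$. Take $H$ from Lemma C.1 and an independent Gaussian $X\in\mathbb R^{N_0\times k}$. For $\Lambda>0$ and $N\ge2N_0$, put $\bar H=[\Lambda X,H]$ and
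$$G=\begin{pmatrix}\sqrt{N/(2F)}\,\bar H&0\\0&2^{-1/2}\mathbf 1_{N-N_0}\end{pmatrix},\qquad\theta_*=2^{-1/2}(0,e_0,1).$$
If $\|H\|_F^2\le F$, deleting the first $k$ columns shows that $\tau_k\le1$. The instance then belongs to $\mathcal P_k$. Write $S'=S\cap[N_0]$.

**The leading directions use up $k$ columns.** Write the sketch of $\bar H$ as $\Lambda X\Gamma_1+H\Gamma_2$. Let $O\in\mathbb R^{m\times q}$ be an orthonormal basis of $\ker\Gamma_1$. Then
$$\Lambda X\Gamma_1+H\Gamma_2=\Lambda X'\Gamma_1+(H\Gamma_2O)O^\top,\qquad X'=X+H\Gamma_2\Gamma_1^\dagger/\Lambda.\tag{15}$$
As $\Lambda\to\infty$, the law of $(H,\Gamma,X')$ converges in total variation to that of $(H,\Gamma,X)$. The matrix $\Gamma_2O$ is Gaussian and independent of $\Gamma_1$. With $X$ in place of $X'$, the entire sketch of $G$ can therefore be simulated from the $q$-column sketch $H\Gamma_2O$ and independent randomness.

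Since $\mathcal E\le F$, we may fix $\Lambda$ so large that Lemma C.1 gives
$$\mathbb E\,\mathcal E(H,S')\gtrsim n^{2/(q+2)}/(k+1)^2\tag{16}$$
for every $N$ and every rule.

**No choice of regularization helps.** Ridge regression separates over the two blocks of $G$. If $\alpha>1$, the estimate of the last coordinate is at most one third of its true value. The second block then contributes at least $1/18$ to the risk.

If $\alpha\le1$, the first block contributes
$$\frac1{4F}\big\|\bar H\,\gamma(\bar H_{S'}^\top\bar H_{S'}+\gamma I)^{-1}(0,e_0)\big\|^2,\qquad\gamma=\frac{2Fn\alpha}N\le\frac{2Fn}N.$$
As $N\to\infty$, this converges to $\|\bar H\,\Pi_{\Lambda X,S'}(0,e_0)\|^2/(4F)$, which is almost surely at least $\mathcal E(H,S')/(4F)$. For fixed $\bar H$, the convergence is uniform over $\alpha\le1$ and the finitely many sets $S'$. All these quantities are bounded by $\|\bar H\|_F^2/(4F)$, which is integrable on $\{\|H\|_F^2\le F\}$.

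Dominated convergence and $\mathcal E\le F$ now give, uniformly over rules,
$$\mathbb E\Big[\mathbf 1\{\|H\|_F^2\le F\}\inf_{\alpha>0}\mathrm{ER}(\theta_S)\Big]\ge\frac{\mathbb E\,\mathcal E(H,S')}{18F}-o(1)\qquad(N\to\infty).$$
By (16) and $F=50000n$, the right side is $\gtrsim n^{-q/(q+2)}/(k+1)^2$ for large $N$. Some realization of $(X,H)$ with $\|H\|_F^2\le F$ therefore has expected risk of at least this order. ∎

*Proof of (iii).* Let $X\in\mathbb R^{2n\times m}$ be Gaussian, let $i$ be uniform in $[2n]$, and fix $t>0$. Take $G=t[\Lambda X,e_i]$ and $\theta_*=e_{m+1}$. Since $\operatorname{rank}G\le m+1\le k$, we have $\tau_k=0$.

Now $\Gamma_1$ is square and invertible, so (15) shows that the sketch equals $t\Lambda X'\Gamma_1$. As $\Lambda\to\infty$, it becomes independent of $i$ in total variation. For large $\Lambda$, row $i$ is therefore unselected with probability at least $1/3$. On that event all selected labels vanish, so $\theta_S=0$ for every $\alpha$ and the risk is $t^2/(2n)$. Since $t$ is arbitrary, $\mathfrak R=\infty$. ∎
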